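\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\N}{\mathbb N_0}
\newcommand{\HH}{\mathbb H}
\newcommand{\ind}{\mathbb I}
\allowdisplaybreaks

\title{An omnibus test for counting sequences of integer-valued\\ autoregressive models without moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integer-valued autoregressive (INAR) models describe a count time series through unobserved counting sequences and a disturbance. Goto and Fujimori (2023) check the distributions of these components by comparing means with variances. Their test requires stationarity, uses eighth moments in its least squares form, and cannot detect a wrong distribution with the right first two moments. In this paper, we test the distributions themselves. Any subset of the components can be tested while the others remain unspecified. With a universal critical value, the test has the prescribed level at every sample size. With a simulated critical value, it has asymptotically exact size for every recurrent process under a smooth parametric null. Both versions are consistent against every recurrent alternative outside the closure of the null. These results need neither moments nor stationarity. For subcritical models, we also give conditions under which the test attains the minimax separation rate in total variation. This rate is typically $n^{-1/2}$, and it is $n^{-1}$ for binomial thinning with bounded disturbances.
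\end{abstract}

\tableofcontents

\section{Introduction}
Time series of counts arise in epidemiology, criminology and many other fields; see \citet{davis} for a survey. The INAR model of \citet{mckenzie} and \citet{aa} explains the current count as a sum of contributions from the units counted earlier, plus a disturbance. The contributions are called counting sequences, and they are Bernoulli variables in the original model. \citet{latour} allowed general distributions. Particular choices were studied by \citet{zj}, \citet{rbn} and \citet{bw}. Since counting sequences are never observed, it is not obvious how to check such a choice against data.

\citet{gf} posed the problem of testing whether the counting sequences and the disturbance have given distributions. They replaced this hypothesis by one of its consequences, a relation between means and variances. Their Theorems 3.1 and 3.2 give a chi-square null limit and consistency against violations of that relation. The process is stationary, and the estimators in their Lemma 3.1 are analyzed under eighth moments. As their Remark 2.1 explains, departures that preserve two moments go undetected.

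In this paper, we treat the distributional hypothesis itself, for every order $p$ and every subset of the $p+1$ components. The transition laws satisfy convolution identities, each of which isolates one component. We measure the failure of these identities on a square-root scale and obtain the following results.
\begin{enumerate}
\item The null distribution of the statistic has a universal exponential tail bound at every sample size. For smooth parametric nulls, recurrence suffices for a limit law and asymptotically exact size (Theorem \ref{size}).
\item Among recurrent models, the test is consistent against all alternatives outside the closure of the null. No test of exact level can detect the remaining ones (Theorem \ref{cons}).
\item The power tends to one uniformly over subcritical alternatives at total variation distance $\gg n^{-1/2}$, under conditions that cover the usual thinning operators. For binomial thinning with bounded disturbances, distance $\gg n^{-1}$ is enough. Matching lower bounds hold even if the untested components are known (Theorems \ref{upper} and \ref{lower}).
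\end{enumerate}

Several related tests use probability generating functions. \citet{mk}, \citet{hhm} and \citet{schweer} consider nulls in which all components are parametric, so a rejection does not show which component is wrong. The closest work is \citet{fjw}, who build on the estimator of \citet{dvw} and leave the disturbance unspecified. Their null is binomial thinning at all lags. Their null limit assumes stationarity, $0<\Prob(\epsilon_t=0)<1$ and $\E\epsilon_t^{p+4}<\infty$. Their power results also cover non-INAR alternatives, assuming weak convergence of the relevant estimators under those alternatives. To our knowledge, finite-sample validity, validity under null recurrence and minimax separation rates are new for the present problem, even for binomial thinning.

We borrow several ideas. Square-root discrepancies go back to \citet{ft} and \citet{beran}. Treating the successive exits from a state as an independent sample is classical \citep{billingsley}, and \citet{wk} use it for minimax identity testing of finite ergodic chains. \citet{hm} showed, for testing independence in INAR models, that the support of the disturbance can change the nature of the problem.

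Section \ref{pre} introduces the model, the statistic and its critical values. Section \ref{sec:size} treats size and consistency, and Section \ref{sec:rate} treats separation rates. Appendix \ref{appA} contains two results on general Markov chains. Appendices \ref{appB} and \ref{appC} contain the longer proofs. We report no numerical study.

\section{Preliminary}\label{pre}
This section sets up the testing problem and the test. Consider the generalized INAR($p$) process
\begin{equation}\label{model}
Z_t=\sum_{i=1}^p\sum_{j=1}^{Z_{t-i}}W_{i,t,j}+\epsilon_t,\qquad t\ge1,
\end{equation}
where $\epsilon_t\sim F_0$ and $W_{i,t,j}\sim F_i$ take values in $\N=\{0,1,\dots\}$. Put $X_t:=(Z_t,\dots,Z_{t-p+1})$. The initial state $X_0$ and all $W_{i,t,j}$ and $\epsilon_t$ are independent. We observe $X_0,Z_1,\dots,Z_n$. The process $\{X_t\}$ is a Markov chain, and the law of $Z_t$ given $X_{t-1}=x$ is
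\begin{equation}\label{kernel}
P_x=F_0*F_1^{*x_1}*\cdots*F_p^{*x_p}.
\end{equation}

For a sequence $f$ on $\N$, write $\|f\|:=\sum_k|f(k)|$, $\widetilde f(s):=\sum_kf(k)s^k$ and $f\psi:=\sum_kf(k)\psi(k)$. Convergence of laws refers to $\|\cdot\|$. Further, $\delta_k$ is the point mass at $k$, $e_i$ is the $i$-th unit vector, $\bm1:=(1,\dots,1)$ and $|x|:=\sum_ix_i$ for a state $x$.

Fix a non-empty $S\subset\{0,\dots,p\}$ and a non-empty set $\mathcal G$ of vectors of laws $G=(G_i)_{i\in S}$. We test
\[
H_0:\ F_S:=(F_i)_{i\in S}\in\mathcal G\qquad\text{against}\qquad K_0:\ F_S\notin\mathcal G.
\]
The laws $F_i$ with $i\notin S$ are arbitrary. The choice $S=\{0,\dots,p\}$ gives the hypothesis called $\tilde H_0$ by \citet{gf}.

\begin{example}
Let $S=\{1\}$ and let $\mathcal G$ be the Poisson family. For $0<\mu<1$, the law on $\{0,1,2\}$ with $F_1(1)=\mu-\mu^2$ and $F_1(2)=\mu^2/2$ has mean and variance $\mu$. It belongs to $K_0$ although it satisfies the Poisson relation between mean and variance.
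\end{example}

By \eqref{kernel},
\begin{align}
P_{x+de_i}&=P_x*F_i^{*d}&&(1\le i\le p,\ x\in\N^p,\ d\ge1),\label{rel1}\\
P_{a\bm1}^{*b}&=P_{b\bm1}^{*a}*F_0^{*(b-a)}&&(0\le a<b).\label{rel0}
\end{align}
The case $(a,b)=(0,1)$ reads $P_{\bm0}=F_0$. Each identity has the form
\[
P_y^{*\alpha}=P_x^{*\beta}*F_i^{*d}\quad\text{with }x\ne y.
\]
We call $r=(i,y,\alpha,x,\beta,d)$ a \emph{relation} and let $\mathcal R$ be the set of relations \eqref{rel1}--\eqref{rel0} with $i\in S$. In an expression indexed by $r$, these six letters denote the entries of $r$.

Let $N_x:=\#\{1\le t\le n:X_{t-1}=x\}$, and let $\hat P_x$ be the empirical law of the corresponding $N_x$ values $Z_t$. For $\alpha\le N_x$, let $\hat P_x^{(\alpha)}$ be the law of the sum of $\alpha$ of these values drawn without replacement, with $\hat P_x^{(0)}:=\delta_0$. Comparison with drawing with replacement gives
\begin{equation}\label{UV}
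\|\hat P_x^{(\alpha)}-\hat P_x^{*\alpha}\|\le\alpha^2/N_x.
\end{equation}
Put $N_r:=\min\{\lfloor N_y/\alpha\rfloor,\lfloor N_x/\beta\rfloor\}$, omitting the second entry if $\beta=0$. Only finitely many $N_r$ are positive.

We compare laws on the \emph{cells} $C=\{k\}$ and $C=(k,\infty)$, $k\in\N$. Both receive the weight
\[
\lambda_C=\lambda_k\propto\frac1{(k+2)\log^2(k+2)},\qquad\sum_C\lambda_C=1.
\]
Choose also weights $\omega_r>0$ such that
\begin{equation}\label{weights}
\sum_{r\in\mathcal R}\omega_r=1,\qquad\sum_{r\in\mathcal R}\omega_rd^2K^{|y|}<\infty\quad\text{for all }K>0,
\end{equation}
for instance $\omega_r\propto1/(|x|+|y|)!$. Let $\HH$ be the Hilbert space of arrays with norm $\|\xi\|_\HH^2:=\sum_{r,C}\omega_r\lambda_C\xi_{r,C}^2$. The test statistic is
\begin{equation}\label{stat}
T_n:=\inf_{G\in\mathcal G}\|\xi_n(G)\|_\HH^2,\qquad
\xi_n(G)_{r,C}:=\sqrt{N_r}\left\{\sqrt{\hat P_y^{(\alpha)}(C)}-\sqrt{(\hat P_x^{(\beta)}*G_i^{*d})(C)}\right\}.
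\end{equation}
Here and below, coordinates with $N_r=0$ are zero.

The limit theory uses the following condition.
\begin{ass}
(A) $F_0\ne\delta_0$, $F_p\ne\delta_0$, and $X_0$ is almost surely a recurrent state of $\{X_t\}$.
\end{ass}
The first two requirements say that there is a disturbance and that the order is $p$. The third holds for every strictly stationary process \eqref{model}, even if its mean is infinite. It also allows null recurrence, which occurs for $p=1$ at the unit root when the disturbance is sufficiently weak \citep{pakes}.

\begin{lemma}\label{class}
Under {\rm(A)}, $F_i(0)>0$ for $1\le i\le p$, and the recurrent states form one communicating class $\mathcal X$. There are integers $b_0,v\ge1$ such that $\{b_l,b_{l+1}\}^p\subset\mathcal X$ for all $l\ge0$, where $b_l:=b_0+lv$. The invariant measure $\pi$ on $\mathcal X$ with $\pi_o=1$ at $o:=b_0\bm1$ satisfies $\pi_x\le K^{1+|x|}$ for some $K$.
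\end{lemma}
\begin{proof}
If $F_i(0)=0$, then $Z_t\ge Z_{t-i}+\epsilon_t$, so $Z_t\to\infty$, contrary to recurrence. Choose $b_0,v\ge1$ with $F_0(b_0)F_p(v)>0$. Starting from $x$, with probability at least $K^{-1-|x|}$ the next $p$ disturbances equal $b_0$ and all counting variables in these steps vanish. The chain is then at $o$. Hence all recurrent states communicate with $o$, and invariance gives $1=\pi_o\ge\pi_xK^{-1-|x|}$.

If all coordinates of a state are at least $b_l$, there are at least $l+1$ counting variables of lag $p$. Both $b_l$ and $b_{l+1}$ are therefore possible next values. Induction on $l$ completes the proof.
\end{proof}

Call $r$ \emph{active} if $y\in\mathcal X$ and either $x\in\mathcal X$ or $\beta=0$. For each $i\in S$ and $l\ge0$, some active relation with index $i$ has both states in $\{b_l,b_{l+1}\}^p$. The strong law and the ratio ergodic theorem give, almost surely,
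\begin{equation}\label{lln}
N_o\to\infty,\qquad\hat P_x^{(\alpha)}\to P_x^{*\alpha}\quad(x\in\mathcal X),\qquad
\frac1{N_o}\sum_xf(x)N_x\to\sum_{x\in\mathcal X}f(x)\pi_x
\end{equation}
for each $\pi$-integrable $f$.

For a level $\phi\in(0,1)$, our first critical value is $c_\phi:=16\log(23/\phi)$. The second is for parametric nulls.
\begin{ass}
We have $\mathcal G=\{G_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^q$ open, where $q=0$ means a simple hypothesis. Moreover:

\noindent(B1) Each $G_{i,\theta}(k)$ is continuously differentiable in $\theta$, and the support of $G_{i,\theta}$ does not depend on $\theta$.

\noindent(B2) The sum over $i\in S$ of the Fisher information matrices of $G_{i,\theta}$ is locally bounded and non-singular.

\noindent(B3) For $\theta_m,\theta\in\Theta$, $G_{\theta_m}\to G_\theta$ implies $\theta_m\to\theta$.
\end{ass}
We refer to these conditions together as (B).

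\begin{example}\label{families}
Condition (B) holds for the Bernoulli, Poisson, geometric and negative binomial (with given index) families. It also holds for the BerG family of \citet{bw}, the convolutions of a Bernoulli and a geometric law. In each case the parameter is a smooth function of the first three probabilities, and the score grows at most linearly in $k$.
\end{example}

Under (B), choose a measurable $\hat\theta_n$ with $\|\xi_n(G_{\hat\theta_n})\|_\HH^2\le T_n+1/n$, and put $D_n(\theta):=-\partial\xi_n(G_\theta)/\partial\theta^\top$. Let $\eta_{x,k}$ be standard normal variables, independent of each other and of the data. For laws $P,R$ and $\alpha\ge1$, set
\[
\Gamma_x(P,\alpha,R,C):=\frac{\alpha}{2\sqrt w}\sum_k\sqrt{P(k)}\,\{\psi(k)-w\}\,\eta_{x,k},
\]
where $\psi(k):=(P^{*(\alpha-1)}*R)(C-k)$ and $w:=P\psi$. If $w=0$, set $\Gamma_x:=0$. Define
\begin{equation}\label{star}
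\xi^*_{r,C}:=\sqrt{\frac{N_r}{N_y}}\,\Gamma_y(\hat P_y,\alpha,\delta_0,C)-\sqrt{\frac{N_r}{N_x}}\,\Gamma_x(\hat P_x,\beta,G_{i,\hat\theta_n}^{*d},C),
\end{equation}
omitting the second term if $\beta=0$. The second critical value $\hat c_n$ is the $(1-\phi)$-quantile, given the data, of
\[
T_n^*:=\min_{u\in\mathbb R^q}\|\xi^*-D_n(\hat\theta_n)u\|_\HH^2.
\]

This critical value is bounded. Take independent $Y_1,\dots,Y_\alpha\sim P$ and $Y\sim R$. The variables $\psi(Y_j)-w$ are mutually orthogonal projections of $\ind\{Y_1+\dots+Y_\alpha+Y\in C\}-w$. Thus $\alpha\,{\rm Var}\,\psi(Y_1)\le w$, and ${\rm Var}\,\Gamma_x\le\alpha/4$. Each $\xi^*_{r,C}$ therefore has conditional variance at most $1/2$. By Markov's inequality, for all data,
\begin{equation}\label{cbound}
\hat c_n\le1/(2\phi).
\end{equation}

\section{Main results}
\subsection{Size and consistency of the test}\label{sec:size}
We begin with the behavior of $T_n$ under the null hypothesis.

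\begin{theorem}\label{size}
Suppose that $H_0$ holds.
\begin{enumerate}
\item[\rm(i)] For every $n$, every initial distribution and all $F_i$ with $i\notin S$, we have $\E\exp(T_n/16)\le23$. Hence $\Prob(T_n>c_\phi)\le\phi$.
\item[\rm(ii)] Under {\rm(A)} and {\rm(B)}, $T_n$ converges in distribution to $T=\sum_j\nu_j\chi^2_{1,j}$. Here the $\chi^2_{1,j}$ are independent chi-square variables with one degree of freedom, $\nu_j\ge0$ and $0<\sum_j\nu_j\le1/2$. Moreover, $\Prob(T_n>\hat c_n)\to\phi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $P_y^{*\alpha}=P_x^{*\beta}*F_i^{*d}$, we have $\xi_n(F_S)_{r,C}^2\le2V'+2V''$, where $V'$ and $V''$ are the variables of Theorem \ref{conc} for $(y,\alpha,\ind_C)$ and $(x,\beta,F_i^{*d}(C-\cdot))$. If $\beta=0$, take $V''=0$. Therefore
\begin{equation}\label{coord}
\E\exp\{\xi_n(F_S)_{r,C}^2/16\}\le\tfrac12\E\big(e^{V'/4}+e^{V''/4}\big)\le23.
\end{equation}
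The weights $\omega_r\lambda_C$ sum to one and $T_n\le\|\xi_n(F_S)\|_\HH^2$. Jensen's and Markov's inequalities give (i). Part (ii) is proved in Appendix \ref{appB}.
\end{proof}

The next theorem identifies the recurrent alternatives that can be detected. Let $\overline{\mathcal G}$ be the closure of $\mathcal G$.

\begin{theorem}\label{cons}
If {\rm(A)} holds and $F_S\notin\overline{\mathcal G}$, then $T_n\to\infty$ almost surely, so the test is consistent with either critical value. If $F_S\in\overline{\mathcal G}$, every test that has level $\phi$ at sample size $n$ rejects with probability at most $\phi$.
\end{theorem}
\begin{proof}
Work on the event of probability one where $N_x\to\infty$ and $\hat P_x\to P_x$ for all $x\in\mathcal X$. We claim that, along any subsequence and for any vectors of laws $G^{(n)}$,
\begin{equation}\label{ident}
\|\xi_n(G^{(n)})\|_\HH=O(1)\quad\Longrightarrow\quad G^{(n)}\to F_S.
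\end{equation}
For $i\in S$, take an active relation with index $i$. Since $N_r\to\infty$, boundedness implies
\[
\big(\hat P_x^{(\beta)}*(G_i^{(n)})^{*d}\big)(k)\to P_y^{*\alpha}(k)=(P_x^{*\beta}*F_i^{*d})(k)\quad\text{for all }k.
\]
The generating functions then converge at each $s\in(0,1)$. Dividing by that of $\hat P_x^{(\beta)}$, whose limit is positive, and taking $d$-th roots, we get $\widetilde G_i^{(n)}(s)\to\widetilde F_i(s)$. The continuity theorem and Scheff\'e's lemma give \eqref{ident}. Thus $\liminf T_n<\infty$ forces $F_S\in\overline{\mathcal G}$. Consistency follows because both critical values are bounded; see \eqref{cbound}.

For fixed $n$, the probability of each sample path is continuous in $F_S$. By Scheff\'e's lemma, so is the rejection probability of any test. This proves the last assertion.
\end{proof}

\begin{remark}
The argument also covers departures from \eqref{model}. Let $S=\{1,\dots,p\}$, and let $\{Z_t\}$ be any stationary ergodic count process that gives positive probability to every state. Define $P_x$ as the law of $Z_t$ given $X_{t-1}=x$. Boundedness of $\xi_n(G^{(n)})$ now gives $\widetilde G_i^{(n)}(s)\to\widetilde P_{x+e_i}(s)/\widetilde P_x(s)$ for every $x$. This limit tends to one as $s\uparrow1$, so it is a probability generating function. Hence $T_n\to\infty$ unless there is $G\in\overline{\mathcal G}$ with $P_x=P_{\bm0}*G_1^{*x_1}*\cdots*G_p^{*x_p}$ for all $x$.
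\end{remark}

\begin{remark}
The constant $c_\phi$ is conservative. The value $\hat c_n$ removes this loss asymptotically but needs simulation, because the law of $T$ depends on the model. Theorem \ref{size}(i) includes transient and explosive processes, for which we claim no consistency. \citet{lockhart} shows how little can be learned about an offspring law in the explosive case without immigration.
\end{remark}

\subsection{Separation rates}\label{sec:rate}
In this subsection, we ask how far an alternative must be from the null to be detected. Let $\mu_j$ be the mean of $F_j$. For $\gamma\in(0,1)$, let $\mathcal M(\gamma)$ be the class of models \eqref{model} with
\[
\mu_1+\dots+\mu_p\le1-\gamma,\qquad\min\{F_0(0),F_0(1)\}\ge\gamma,\qquad\max\{\mu_0,\E|X_0|\}\le1/\gamma.
\]
Fix $i\in S$. Let $\mathcal G_i$ be the set of $i$-th components of members of $\mathcal G$, and put
\[
\Delta:=\inf_{G\in\mathcal G_i}\|F_i-G\|.
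\]
For $\kappa\in\N$, let $m_\kappa(k):=(k+1)^{2\kappa}/\lambda_k$, which has order $k^{2\kappa+1}\log^2k$.

\begin{ass}
(C1) For every $c>0$, $Gm_\kappa$ is bounded over $\{G\in\mathcal G_i:G(0)\ge c\}$.

\noindent(C2) $F_0m_\kappa<\infty$ and $\widetilde F_0=\Pi\,\widetilde g$. Here $\|g\|<\infty$, $\widetilde g$ has no zero in the closed unit disc, and $\Pi$ is a polynomial whose zeros lie in that disc. The zeros of $\Pi$ on the unit circle have multiplicity at most $\kappa$.
\end{ass}

\begin{example}
The families in Example \ref{families} satisfy (C1) for every $\kappa$. If $F_0$ has a finite exponential moment, then $\widetilde F_0$ is analytic in a larger disc, so (C2) holds for some $\kappa$. If $F_0m_0<\infty$ and $\widetilde F_0$ has no zero on the unit circle, then (C2) holds with $\kappa=0$.
\end{example}

\begin{theorem}\label{upper}
Consider any sequence of models in $\mathcal M(\gamma)$, with distances $\Delta_n$. Then $T_n\to\infty$ in probability, and the power tends to one with either critical value, in each of the following cases.
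\begin{enumerate}
\item[\rm(a)] $i\ge1$, the laws in $\mathcal G_i$ are supported in a common finite set, and $\sqrt n\Delta_n\to\infty$.
\item[\rm(b)] $i\ge1$, $F_0$ does not depend on $n$, {\rm(C1)} and {\rm(C2)} hold with the same $\kappa$, and $\sqrt n\Delta_n\to\infty$.
\item[\rm(c)] $i=0$, {\rm(C1)} holds with $\kappa=0$, and $\sqrt n\Delta_n\to\infty$.
\item[\rm(d)] $i\ge1$, $\mathcal G_i$ is the Bernoulli family, $F_0$ is a fixed law with bounded support, and $n\Delta_n\to\infty$.
\end{enumerate}
\end{theorem}

Since the sequence is arbitrary, the convergence is uniform over alternatives at the stated distances. Their counting sequences may have infinite variance, and the test uses no knowledge of $\gamma$, $\kappa$ or $F_0$.

For the lower bounds, let $S=\{i\}$. Fix a null model in $\mathcal M(2\gamma)$ with $X_0=\bm0$ in which $F_0,\dots,F_p$ have finite variances. Call a sequence $\varepsilon_n>0$ \emph{undetectable} if changing $F_i$ alone gives, for large $n$, models in $\mathcal M(\gamma)$ with $\Delta_n\ge\varepsilon_n$ such that the total variation distance between the null and alternative laws of the sample tends to zero. The power minus the size of any test then tends to zero.

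\begin{theorem}\label{lower}
\leavevmode
\begin{enumerate}
\item[\rm(a)] If {\rm(B)} holds and $F_i$ has at least $q+2$ support points, every $\varepsilon_n=o(n^{-1/2})$ is undetectable.
\item[\rm(b)] Let $i\ge1$ and let $\mathcal G_i$ be the Bernoulli family with success probability in $(0,1)$. Every $\varepsilon_n=o(n^{-1})$ is undetectable. If $F_0$ has full support and $\sum_kF_0(k)^2/F_0(k+1)<\infty$, so is every $\varepsilon_n=o(n^{-1/2})$.
\item[\rm(c)] Let $i=p=1$, let $F_0$ be the binomial law with parameters $(\kappa,1/2)$, and let $\mathcal G_1=\{F_1\}$, where $F_1(k)=ck^{-a-1}$ for $k\ge1$, with $c>0$ and $2<a<2\kappa$. Every $\varepsilon_n=o(n^{-a/(a+2\kappa)})$ is undetectable.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix \ref{appC}.

\begin{remark}
In the setting of these theorems, the minimax rate for Poisson, geometric, negative binomial and BerG counting sequences is $n^{-1/2}$ whenever $F_0$ has an exponential moment. For binomial thinning, it is $n^{-1/2}$ with Poisson or negative binomial disturbances and $n^{-1}$ with bounded ones. The same test attains both rates. Theorem \ref{lower}(c) shows, for $\kappa\ge2$, that the moment order in (C1) cannot be lowered below $2\kappa$. We leave open the orders between $2\kappa$ and $2\kappa+1$, and we claim no optimality of constants.
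\end{remark}

\appendix
\section{Estimation for general Markov chains}\label{appA}
In this section, $\{X_t\}$ is any Markov chain on a countable space and $Z_t$ is a fixed $\N$-valued function of $X_t$. We define $P_x$, $N_x$ and $\hat P_x^{(\alpha)}$ as before.

Both results below use the fact that a renewal count is concentrated on a logarithmic scale. The bounds are classical; compare \citet{erickson}. Let $\tau_1,\tau_2,\dots$ be i.i.d.\ with values in $\{1,2,\dots,\infty\}$. Put $N:=\min\{m:\tau_1+\dots+\tau_m\ge n\}$ and $u_n:=n/\E(\tau_1\wedge n)$. Then
\begin{equation}\label{renewal}
\Prob(N\le z)\le z/u_n,\qquad\Prob(N\ge z)\le2u_n/z\qquad(z>0).
\end{equation}
Indeed, replacing each $\tau_j$ by $\tau_j\wedge n$ does not change $N$. Markov's inequality for the sum of the first $\lfloor z\rfloor$ truncated variables gives the first bound. The truncated sum at $N$ is at most $2n$, so Wald's identity gives $\E N\le2u_n$ and hence the second bound.

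\begin{theorem}\label{conc}
Let $x$ be a state, $\alpha\ge1$ and $\psi:\N\to[0,1]$. Put
\[
V:=\lfloor N_x/\alpha\rfloor\Big(\sqrt{\hat P_x^{(\alpha)}\psi}-\sqrt{P_x^{*\alpha}\psi}\Big)^2,
\]
with $V:=0$ if $N_x<\alpha$. For every $n$ and every initial distribution, $\Prob(V>2t)\le(10+6t)e^{-t}$ for $t>0$, and $\E e^{V/4}\le23$.
\end{theorem}
\begin{proof}
Construct the chain from independent i.i.d.\ sequences, one for each state, using the $j$-th term for the transition after the $j$-th visit. Let $U_m$ be the $U$-statistic with kernel $\psi(z_1+\dots+z_\alpha)$ computed from the first $m$ values of $Z$ in the sequence for $x$. Then $\hat P_x^{(\alpha)}\psi=U_{N_x}$. Put $w:=P_x^{*\alpha}\psi$.

As in \citet{hoeffding}, $U_{\alpha k}$ is an average of means of $k$ independent $[0,1]$-valued variables with mean $w$. Thus $\E\exp(skU_{\alpha k})\le\exp\{kw(e^s-1)\}$ for all real $s$. Also, $\{U_m\}$ is a reverse martingale. For $z>w>0$, Doob's inequality with $s=\log(z/w)$ yields
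\[
\Prob\Big(\sup_{m\ge\alpha k}U_m>z\Big)\le e^{-k\{z\log(z/w)-z+w\}}\le e^{-k(\sqrt z-\sqrt w)^2},
\]
where we used $\log(z/w)\ge2(1-\sqrt{w/z})$. The same bound holds for $\Prob(\inf_{m\ge\alpha k}U_m<z)$ when $0<z<w$. If $w=0$, all $U_m$ vanish. Consequently,
\begin{equation}\label{maximal}
\Prob\Big(\sup_{m\ge\alpha k}(\sqrt{U_m}-\sqrt w)^2>t/k\Big)\le2e^{-t}.
\end{equation}

The first hitting time $\sigma$ of $x$ is independent of the sequence for $x$, and $V=0$ if $\sigma\ge n$. Condition on a value $\sigma<n$. Then \eqref{maximal} still holds, and $N_x$ is a renewal count with horizon $n-\sigma$. For $j\ge0$, put $z_j:=\alpha2^j/u_{n-\sigma}$. By \eqref{renewal} and by \eqref{maximal} with $k=2^j$,
\[
\Prob\big(V>2t,\ \alpha2^j\le N_x<\alpha2^{j+1}\mid\sigma\big)\le2\min\{z_j,z_j^{-1},e^{-t}\}.
\]
At most $1+2t/\log2$ indices have $e^{-t}\le z_j\le e^t$. On each side of this range, the minima sum to at most $2e^{-t}$. Summation over $j$ proves the tail bound. Finally,
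\[
\E e^{V/4}\le1+\frac12\int_0^\infty(10+6t)e^{-t/2}\,dt=23.\qedhere
\]
\end{proof}

Regenerative limit theory for null recurrent chains usually assumes regularly varying return times; see, for example, \citet{kt}. We need a version without that assumption, so we include a proof.

\begin{theorem}\label{clt}
Suppose that $X_0$ lies almost surely in a recurrent communicating class $\mathcal X$. For a finite set $\mathcal E\subset\mathcal X$ and bounded functions $\psi_x$,
\[
\sum_{x\in\mathcal E}\sqrt{N_x}(\hat P_x-P_x)\psi_x\Rightarrow N(0,s^2),\qquad s^2:=\sum_{x\in\mathcal E}{\rm Var}_{P_x}\psi_x.
\]
\end{theorem}
\begin{proof}
Fix $o\in\mathcal X$, and let $\pi_x$ be the expected number of visits to $x$ in an excursion from $o$. By conditioning on the finite path before the first visit to $o$, we may assume $X_0=o$. Put $N:=N_o$ and
\[
M_n:=\sum_{t=1}^n\sum_{x\in\mathcal E}\pi_x^{-1/2}\,\ind\{X_{t-1}=x\}\{\psi_x(Z_t)-P_x\psi_x\}.
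\]
It suffices to prove $M_n/\sqrt N\Rightarrow N(0,s^2)$. Applied to singletons, this shows that the contribution of each $x$ is tight, and $N_x/N\to\pi_x$ then gives the theorem.

Let $\tau_j$ be the length of the $j$-th excursion and $Y_j$ the increment of $M$ over it. The pairs $(\tau_j,Y_j)$ are i.i.d. The martingale $M$ stopped at $\tau_1$ is bounded in $L^2$, which gives $\E Y_1=0$ and $\E Y_1^2=s^2$. The number of visits to $\mathcal E$ in one excursion has a geometric tail. Hence $M_n=\sum_{j\le N}Y_j+o(\sqrt N)$ almost surely.

Fix $K$ with $\Prob(\tau_1\le K)>0$, and split $Y_j=Y_j'+Y_j''$, where
\[
Y_j':=\ind\{\tau_j\le K\}\{Y_j-\E(Y_1\mid\tau_1\le K)\}.
\]
Both parts are centered. As $K\to\infty$, we have $\rho_K:=\E(Y_1'')^2\to0$ and $s_K^2:=\E(Y_1')^2\to s^2$.

Put $\tau_j':=\tau_j$ if $\tau_j>K$, and $\tau_j':=\E(\tau_1\mid\tau_1\le K)$ otherwise. Let $N':=\min\{m:\tau_1'+\dots+\tau_m'\ge n\}$ and $\mathcal B:=\sigma(\tau_j':j\ge1)$. The strong law gives $\sum_{j\le m}(\tau_j-\tau_j')=o(m)$. Since $\tau_j,\tau_j'\ge1$,
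\[
|N-N'|\le1+\Big|\sum_{j\le N\wedge N'}(\tau_j-\tau_j')\Big|,
\]
and so $N/N'\to1$ almost surely.

Given $\mathcal B$, the number $N'$ is deterministic, the $Y_j'$ with $\tau_j\le K$ are i.i.d.\ and centered, and the other $Y_j'$ vanish. The central limit theorem, applied conditionally, gives $\sum_{j\le N'}Y_j'/\sqrt{N'}\Rightarrow N(0,s_K^2)$. By Kolmogorov's inequality, also applied conditionally, the partial sums over $|m-N'|\le\varepsilon N'$ differ from the sum at $N'$ by more than $z\sqrt{N'}$ with probability $O(\varepsilon/z^2)$. Thus $N'$ can be replaced by $N$.

For the other part, \eqref{renewal} shows that $\varepsilon u_n\le N\le u_n/\varepsilon$ with probability at least $1-3\varepsilon$. Kolmogorov's inequality gives
\[
\sup_n\Prob\Big(\Big|\sum_{j\le N}Y_j''\Big|>z\sqrt N\Big)\le3\varepsilon+\frac{\rho_K}{z^2\varepsilon^2}.
\]
Letting $K\to\infty$ and then $\varepsilon\to0$ completes the proof.
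\end{proof}

\section{Proof of Theorem \ref{size}(ii)}\label{appB}
Let $h^2(A,B):=\sum_k(\sqrt{A(k)}-\sqrt{B(k)})^2$ be the squared Hellinger distance. We have $|\sqrt{A(C)}-\sqrt{B(C)}|\le h(A,B)$, and convolution with a common law does not increase $h$. Replacing one factor at a time gives
\begin{equation}\label{hybrid}
h(R*A^{*d},R*B^{*d})\le d\,h(R*A,R*B)\le d\,h(A,B).
\end{equation}

Write $F_S=G_{\theta_0}$ and $\xi_n:=\xi_n(G_{\theta_0})$. Call a coordinate $(r,C)$ \emph{void} if $r$ is inactive or $P_y^{*\alpha}(C)=0$. Inactive relations have $N_r=0$, and empirical supports are contained in the true ones. Hence, by (B1), the void coordinates of $\xi_n(G_\theta)$, $D_n(\theta)$ and $\xi^*$ vanish almost surely for all $\theta$. For active $r$, \eqref{lln} gives $N_r/N_o\to\pi_r:=\min\{\pi_y/\alpha,\pi_x/\beta\}>0$, again omitting the second entry if $\beta=0$.

\medskip\noindent\emph{Step 1: convergence at $\theta_0$.}
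Define $\xi$ by \eqref{star}, replacing $N$, $\hat P$ and $\hat\theta_n$ by $\pi$, $P$ and $\theta_0$, and setting void coordinates to zero. Each coordinate has variance at most $1/2$. Thus $\xi$ is a centered Gaussian element of $\HH$ with $\E\|\xi\|_\HH^2\le1/2$.

For a cell $C$, the probability $(P^{*\alpha}*R)(C)$ is a polynomial in finitely many $P(k)$; for a tail cell, pass to the complement. Its differential at $P$ in the direction $\hat P-P$ is $\alpha(\hat P-P)\psi$, with $\psi$ as in the definition of $\Gamma_x$. Theorem \ref{clt}, \eqref{UV} and the delta method show that any finitely many coordinates of $\xi_n$ converge jointly to those of $\xi$. By \eqref{coord}, $\E(\xi_n)_{r,C}^2\le16\log23$ for all $n,r,C$. The weights are summable, so the remaining coordinates are uniformly small in mean square. Hence $\xi_n\Rightarrow\xi$ in $\HH$.

\medskip\noindent\emph{Step 2: the derivative.}
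By (B1), (B2) and the Cauchy--Schwarz inequality along line segments, $h(G_{i,\theta},G_{i,\theta'})\le L|\theta-\theta'|$ on a ball around $\theta_0$. On that ball, \eqref{hybrid} gives
\[
|D_n(\theta)_{r,C}|\le Ld\sqrt{N_r}\le Ld\sqrt{N_y}.
\]
Almost surely, for every sequence $\theta_n\to\theta_0$, each non-void coordinate of $D_n(\theta_n)/\sqrt{N_o}$ converges to
\[
D_{r,C}:=\sqrt{\pi_r}\,\frac{\partial}{\partial\theta^\top}\sqrt{(P_x^{*\beta}*G_{i,\theta}^{*d})(C)}\,\Big|_{\theta=\theta_0}.
\]
Set the void coordinates of $D$ to zero. For a finite set $\mathcal R'\subset\mathcal R$, \eqref{lln} gives
\[
\frac1{N_o}\sum_{r\notin\mathcal R'}\omega_rd^2N_y\to\sum_{r\notin\mathcal R',\,y\in\mathcal X}\omega_rd^2\pi_y.
\]
By \eqref{weights} and Lemma \ref{class}, the limit is arbitrarily small for large $\mathcal R'$. For $r\in\mathcal R'$, dominated convergence applies to the sum over cells. Therefore, almost surely,
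\begin{equation}\label{Dconv}
D_n(\theta_n)/\sqrt{N_o}\to D\quad\text{as maps from $\mathbb R^q$ to $\HH$, whenever }\theta_n\to\theta_0.
\end{equation}

The map $D$ is injective. Suppose $Du=0$, and let $g_i(k)$ be the derivative of $G_{i,\theta}(k)$ at $\theta_0$ in the direction $u$. An active relation with index $i$ gives $P_x^{*\beta}*F_i^{*(d-1)}*g_i=0$; at void singletons this follows from (B1). Formal power series have no zero divisors, so $g_i=0$ for all $i\in S$. Then $u=0$ by (B2).

\medskip\noindent\emph{Step 3: the limit of $T_n$.}
By part (i), $\|\xi_n(G_{\hat\theta_n})\|_\HH=O_p(1)$. By \eqref{ident} and (B3), for each $M$ the sets $\{\theta:\|\xi_n(G_\theta)\|_\HH\le M\}$ are almost surely eventually contained in any given neighborhood of $\theta_0$. Hence $\hat\theta_n\to\theta_0$ in probability.

For any random $\theta_n\to\theta_0$ in probability, integration along the segment and \eqref{Dconv} yield
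\[
\xi_n(G_{\theta_n})=\xi_n-\{D+o_p(1)\}\sqrt{N_o}(\theta_n-\theta_0).
\]
Let $Q$ be the projection onto the orthogonal complement of the range of $D$. Taking $\theta_n=\hat\theta_n$, injectivity gives $\sqrt{N_o}(\hat\theta_n-\theta_0)=O_p(1)$, and then $T_n\ge\|Q\xi_n\|_\HH^2-o_p(1)$. For the reverse inequality, take $\theta_n=\theta_0+\hat u/\sqrt{N_o}$, where $\hat u=O_p(1)$ minimizes $\|\xi_n-Du\|_\HH$. Thus $T_n\Rightarrow T:=\|Q\xi\|_\HH^2$. Diagonalizing the covariance of $Q\xi$ gives the stated series, with $\sum_j\nu_j\le1/2$.

\medskip\noindent\emph{Step 4: non-degeneracy.}
For $l=0,2,\dots,2q$, take an active relation with both states in $\{b_l,b_{l+1}\}^p$. Different choices of $l$ involve different states, so the corresponding coordinates of $\xi$ are independent. In each relation $P_y$ is non-degenerate, because $y_p\ge1$ and $0<F_p(0)<1$. Let $k_0$ be its smallest support point and take $C=\{\alpha k_0\}$. On the support of $P_y$, the function $\psi$ in $\Gamma_y(P_y,\alpha,\delta_0,C)$ is a positive multiple of $\ind_{\{k_0\}}$. Since $x\ne y$, it follows that ${\rm Var}\,\xi_{r,C}>0$.

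The covariance of $\xi$ thus has rank at least $q+1$, so some $\nu_j$ is positive. The distribution function of $T$ is therefore continuous, and it is strictly increasing where its value lies in $(0,1)$.

\medskip\noindent\emph{Step 5: the critical value.}
Build $\xi^*$ and $\xi$ from the same variables $\eta_{x,k}$. Convergence of $P$ and $R$ implies $\ell^2$ convergence of $\sqrt P$ and uniform convergence of $\psi$. Hence $\Gamma_x(P,\alpha,R,C)$ is continuous in mean square at every $(P,R)$ with $w>0$. It follows that $\E\{(\xi^*_{r,C}-\xi_{r,C})^2\mid\text{data}\}\to0$ in probability for every coordinate. These conditional expectations are at most $2$, so
\[
\E\big(\|\xi^*-\xi\|_\HH^2\mid\text{data}\big)\to0\quad\text{in probability}.
\]
By \eqref{Dconv} and injectivity, the projection defining $T_n^*$ converges to $Q$ in operator norm, in probability. The conditional law of $T_n^*$ therefore converges weakly to that of $T$, in probability. By Step 4, $\hat c_n$ converges in probability to the $(1-\phi)$-quantile of $T$, and $\Prob(T_n>\hat c_n)\to\phi$.\qed

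\section{Proofs of Theorems \ref{upper} and \ref{lower}}\label{appC}
Put $\|f\|_\kappa:=\sum_k(k+1)^\kappa|f(k)|$, which is submultiplicative under convolution. Define a metric $H$ on laws by
\[
H^2(A,B):=\sum_C\lambda_C\big(\sqrt{A(C)}-\sqrt{B(C)}\big)^2.
\]
The symbol $\lesssim$ denotes an inequality up to a constant that does not depend on $n$. We first prove two lemmas.

\begin{lemma}\label{visits}
For every $\varrho>0$ there is $M$ such that $\Prob(N_x\ge n/M)\ge1-\varrho$ for all $n\ge M$, all $x\in\{0,1\}^p$ and all models in $\mathcal M(\gamma)$.
\end{lemma}
\begin{proof}
Induction gives $\E Z_t\le\gamma^{-2}$. Let $m:=\lfloor(n-1)/p\rfloor$ and $K\ge1$. With probability at least $1-2p/(\gamma^2K)$, at least half of the states $X_0,X_p,\dots,X_{(m-1)p}$ have coordinate sum at most $K$. Since $F_j(0)\ge1-\mu_j\ge\gamma$ for $j\ge1$, the chain moves from such a state to $x$ in $p$ steps with probability at least $\rho:=\gamma^{p(1+pK)}$. The martingale sum
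\[
\sum_{l=1}^m\big[\ind\{X_{lp}=x\}-\Prob(X_{lp}=x\mid X_{(l-1)p})\big]
\]
has variance at most $m$. Hence $\Prob(N_x<\rho m/4)\le2p/(\gamma^2K)+16/(\rho^2m)$. Choose $K$ large and then $M$ large.
\end{proof}

\begin{lemma}\label{deconv}
Under {\rm(C2)}, there is $M$ such that $\|f\|\le M\|F_0*f\|_\kappa$ for all summable $f$.
\end{lemma}
\begin{proof}
Identify sequences with their generating functions. For $|\zeta|\le1$, put $(L_\zeta f)(k):=\sum_{l>k}\zeta^{l-k-1}f(l)$. Telescoping shows that $L_\zeta\{(s-\zeta)f\}=f$ for summable $f$. Interchanging sums gives $\|L_\zeta f\|_j\le\|f\|_{j+1}$. If $|\zeta|<1$, it also gives $\|L_\zeta f\|\le\|f\|/(1-|\zeta|)$.

If $\Pi$ is not constant, expand $1/\Pi=\sum_{\zeta,j}c_{\zeta,j}(s-\zeta)^{-j}$, where $j$ runs up to the multiplicity of the zero $\zeta$. Then
\[
g*f=\sum_{\zeta,j}c_{\zeta,j}L_\zeta^j(F_0*f),\qquad\text{so}\qquad\|g*f\|\lesssim\|F_0*f\|_\kappa.
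\]
The last bound is immediate if $\Pi$ is constant. Wiener's lemma states that an absolutely convergent power series without zeros in the closed unit disc has an absolutely convergent reciprocal. Thus $\|f\|\lesssim\|g*f\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix $c,\varrho>0$. By Lemma \ref{visits} and Theorem \ref{conc}, for large $n$ there is an event $\Omega_n$ of probability at least $1-\varrho$ on which
\begin{equation}\label{good}
n\lesssim N_x,\qquad H(\hat P_x,P_x)\lesssim n^{-1/2}\qquad(x=\bm0,e_1,\dots,e_p).
\end{equation}
In case (b), we may also require on $\Omega_n$ that
\begin{equation}\label{good2}
\|\hat P_{\bm0}-F_0\|_\kappa\lesssim n^{-1/2},\qquad\hat P_{\bm0}m_\kappa\lesssim1.
\end{equation}
Indeed, $N_{\bm0}\{\hat P_{\bm0}(k)-F_0(k)\}$ is a martingale sum with variance at most $nF_0(k)$. Also $\sum_k(k+1)^\kappa\sqrt{F_0(k)}\le\sqrt{F_0m_\kappa}$ by the Cauchy--Schwarz inequality, and $\E(N_{\bm0}\hat P_{\bm0}m_\kappa)\le nF_0m_\kappa$. Markov's inequality and \eqref{good} give \eqref{good2}.

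We show that on $\Omega_n\cap\{T_n\le c\}$ we have $\Delta_n\lesssim n^{-1/2}$, and $\Delta_n\lesssim n^{-1}$ in case (d). This event is then empty for large $n$, which proves the theorem.

For $i\ge1$, use the relation $P_{e_i}=P_{\bm0}*F_i$. By \eqref{stat}, \eqref{good} and the triangle inequality, there is $G\in\mathcal G_i$ with
\begin{equation}\label{close}
H(A,B)\le\varepsilon,\qquad A:=F_0*F_i,\quad B:=\hat P_{\bm0}*G,
\end{equation}
where $\varepsilon$ is a constant times $n^{-1/2}$. For $i=0$, the relation $P_{\bm0}=F_0$ gives the same bound with $A:=F_0$ and $B:=G$. We shall use
\begin{equation}\label{onesided}
\Delta_n\le\|F_i-G\|=2\sum_k\{G(k)-F_i(k)\}_+.
\end{equation}
Since $A(0)\ge\gamma^2$ and $B(0)\le G(0)$, we have $G(0)\ge\gamma^2/2$ for large $n$. Thus $Gm_\kappa\lesssim1$ whenever (C1) holds.

\smallskip\noindent\emph{Case (a).}
Let the supports lie in $\{0,\dots,m\}$. By \eqref{good} and \eqref{close}, $|\{F_0*(F_i-G)\}(k)|\lesssim\varepsilon$ for $k\le m$. This is a triangular system with diagonal entries $F_0(0)\ge\gamma$ and all entries in $[0,1]$. Hence $|F_i(k)-G(k)|\lesssim\varepsilon$ for $k\le m$, and \eqref{onesided} applies.

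\smallskip\noindent\emph{Case (b).}
We truncate $F_i$, which may have a heavy tail. Put $v_k:=(k+1)^\kappa/\lambda_k$, and let $K$ be the largest integer with $v_K\le1/\varepsilon$. Then $v_{2K}\lesssim1/\varepsilon<v_{K+1}$. Since $m_\kappa(j+k)\lesssim m_\kappa(j)+m_\kappa(k)$, \eqref{good2} gives $Bm_\kappa\lesssim1$. Therefore
\begin{equation}\label{tail}
\sum_{k>K}(k+1)^\kappa\{B(k)+F_0(k)\}\le\frac{Bm_\kappa+F_0m_\kappa}{v_{K+1}}\lesssim\varepsilon.
\end{equation}
With $z_k:=|\sqrt{A(k)}-\sqrt{B(k)}|$, we have $|A(k)-B(k)|\le2\sqrt{B(k)}\,z_k+z_k^2$. By the Cauchy--Schwarz inequality and \eqref{close},
\begin{equation}\label{body}
\sum_{k\le2K}(k+1)^\kappa|A(k)-B(k)|\le2\sqrt{Bm_\kappa}\,\varepsilon+v_{2K}\varepsilon^2\lesssim\varepsilon.
\end{equation}

Let $F^K:=F_i\ind_{[0,K]}$ and $A^K:=F_0*F^K$. On $[0,K]$ we have $A^K=A$. On $(K,2K]$, the bound $0\le A^K\le A$ gives $|A^K-B|\le|A-B|+2B$. If $j\le K$ and $j+l>2K$, then $l>K$ and $j+l+1\le2(l+1)$. Thus
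\[
\sum_{k>2K}(k+1)^\kappa A^K(k)\le2^\kappa\sum_{l>K}(l+1)^\kappa F_0(l).
\]
Together with \eqref{tail} and \eqref{body}, these bounds give $\|A^K-B\|_\kappa\lesssim\varepsilon$. By Lemma \ref{deconv} and \eqref{good2},
\[
\|F^K-G\|\lesssim\|A^K-B\|_\kappa+\|\hat P_{\bm0}-F_0\|_\kappa\|G\|_\kappa\lesssim\varepsilon.
\]
Since $F^K\le F_i$, \eqref{onesided} yields $\Delta_n\le2\|F^K-G\|\lesssim\varepsilon$.

\smallskip\noindent\emph{Case (c).}
By \eqref{onesided} and the Cauchy--Schwarz inequality,
\[
\Delta_n\le4\sum_k\sqrt{G(k)}\,\big|\sqrt{G(k)}-\sqrt{F_0(k)}\big|\le4\sqrt{Gm_0}\,\varepsilon\lesssim\varepsilon.
\]

\smallskip\noindent\emph{Case (d).}
Here $\Delta_n=2F_i([2,\infty))$. Let $m$ be the largest support point of $F_0$ and take the cell $C=(m+1,\infty)$. Then $B(C)=0$ and $A(C)\ge F_0(m)\Delta_n/2$. By \eqref{close}, $\Delta_n\lesssim\varepsilon^2\lesssim n^{-1}$.
\end{proof}

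\begin{proof}[Proof of Theorem \ref{lower}]
Let $F_i'$ be the perturbed law, which depends on $n$, and let $P_x'$ be the perturbed transition laws. Put $h_n:=h(F_0*F_i,F_0*F_i')$ for $i\ge1$, and $h_n:=h(F_0,F_0')$ for $i=0$. We first show, by a standard likelihood expansion, that the total variation distance between the laws of the sample tends to zero if $nh_n^2\to0$.

By \eqref{hybrid}, $h(P_x,P_x')\le(1+|x|)h_n$. Under the null model, $\sup_t\E Z_t^2<\infty$. Indeed, if the preceding $p$ values have $L^2$ norm at most $z$, that of $Z_t$ is at most $(1-\gamma)z+O(\sqrt{1+z})$, which is below $z$ for large $z$. Thus $\sum_{t\le n}\E h^2(P_{X_{t-1}},P'_{X_{t-1}})\to0$. Put
\[
Y_t:=\sqrt{P'_{X_{t-1}}(Z_t)/P_{X_{t-1}}(Z_t)}-1.
\]
Given the past, $Y_t$ has mean $-h^2(P_{X_{t-1}},P'_{X_{t-1}})/2$ and second moment at most $h^2(P_{X_{t-1}},P'_{X_{t-1}})$. Hence $\sum_{t\le n}Y_t$ and $\sum_{t\le n}Y_t^2$ tend to zero in probability. The likelihood ratio $\Lambda_n=\prod_{t\le n}(1+Y_t)^2$ then tends to one in probability, so the total variation distance $\E(1-\Lambda_n)_+$ tends to zero.

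Each perturbation below changes the law and its mean by $o(1)$, so it stays in $\mathcal M(\gamma)$ for large $n$.

\smallskip\noindent(a)
The sequences with sum zero on $q+2$ fixed support points form a space of dimension $q+1$. Choose $g$ in this space that is not a directional derivative of $G_{i,\theta}$ at $\theta_0$. For small $\rho>0$, $F_i':=F_i+\rho g$ is a law, and $h_n^2\le\rho^2\sum_kg(k)^2/F_i(k)$.

Its distance from $\mathcal G_i$ is at least a constant times $\rho$. Otherwise, $\|G_{i,\theta_\rho}-F_i-\rho g\|=o(\rho)$ along a sequence $\rho\to0$, and $\theta_\rho\to\theta_0$ by (B3). By (B2), the derivative of some finite set of the probabilities is injective, so $|\theta_\rho-\theta_0|=O(\rho)$. A limit point of $(\theta_\rho-\theta_0)/\rho$ then exhibits $g$ as a directional derivative, a contradiction. Take $\rho$ to be a suitable multiple of $\varepsilon_n$.

\smallskip\noindent(b)
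Take $F_i':=(1-\rho)F_i+\rho\delta_2$ with $\rho=\varepsilon_n/2$. Then $\Delta_n=\varepsilon_n$ and $h_n^2\le\|F_i'-F_i\|=2\rho$. Under the additional condition, $(F_0*F_i)(k)\ge\mu_iF_0(k-1)$ gives
\[
h_n^2\le\rho^2\sum_{k\ge2}\frac{F_0(k-2)^2}{(F_0*F_i)(k)}\le\frac{\rho^2}{\mu_i}\sum_{k\ge0}\frac{F_0(k)^2}{F_0(k+1)}.
\]

\smallskip\noindent(c)
For an even integer $K$ and a small constant $c'>0$, put $\rho:=c'K^{-a}$ and
\[
J(s):=\frac1K\sum_{j=0}^{K-1}(-s)^j,\qquad\widetilde g(s):=\rho s^KJ(s)^{\kappa+1}.
\]
The sequence $g$ has sum zero, alternates in sign and is supported in $[K,(\kappa+2)K]$. Moreover, $\|g\|=\rho$ and $\sup_k|g(k)|\le\rho/K$. Thus $F_1':=F_1+g$ is a law if $c'$ is small, and $\Delta_n=\rho$.

Since $(1+s)J(s)=(1-s^K)/K$, the generating function of $F_0*g$ is
\[
\rho K^{-\kappa}s^K\{(1-s^K)/2\}^\kappa J(s).
\]
Its coefficients are at most $\rho K^{-\kappa-1}$ in absolute value and vanish outside $[K,(\kappa+2)K]$. On this interval, $K^{-a-1}\lesssim(F_0*F_1)(k)$. Hence
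\[
h_n^2\le\sum_k\frac{(F_0*g)(k)^2}{(F_0*F_1)(k)}\lesssim\rho^2K^{a-2\kappa}\lesssim K^{-a-2\kappa}.
\]
Choose the largest even $K$ with $\rho\ge\varepsilon_n$. Then $K/n^{1/(a+2\kappa)}\to\infty$, so $nh_n^2\to0$.
\end{proof}

\end{document}
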